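\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\renewenvironment{abstract}{\section*{Abstract}\small}{}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{notation}[definition]{Notation}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\nm}{\mathrel{\mid\!\sim}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cR}{{\cal R}}
\newcommand{\FOUR}{{\cal FOUR}}
\newcommand{\oo}{{\bf o}}
\newcommand{\pin}{\mathrm{pin}}

\title{Ordered Pivots Have No Characterization\\ in Infinite $\FOUR$ and $J_3$ Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We investigate the consequence relations defined by an ordered pivot, i.e.\ a set of valuations with a strict partial order of preference. They include the pivotal relations of Makinson and the preferential relations of Shoham. Premise sets are arbitrary.
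Schlechta and Ben-Naim showed that certain families of consequence relations have no characterization by universally quantified conditions of limited size. Those families do have one when quantifiers may alternate.
We show that no alternation suffices for ordered pivots in the paraconsistent logics $\FOUR$ and $J_3$, with the connectives $\neg,\vee,\wedge,true,false$ and an infinite number $\kappa$ of atoms. The family cannot be characterized by any condition built from statements ``$\Gamma\nm\alpha$'' with negations and conjunctions of size at most $2^\kappa$, nested to any depth. This is proved in ZFC. It also holds for Shoham's family, for smooth preferences, and for the discriminative versions.
For countably many atoms, we give an explicit relation which is defined by an order iff the Continuum Hypothesis holds. Under that hypothesis, again for countably many atoms, we extend the impossibility to arbitrary binary preferences on valuations.
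By contrast, we characterize the discriminative relations defined by unordered pivots in every semantic structure with a negation.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A standard way of reasoning from information that is both incomplete and inconsistent has two ingredients. The first is a many-valued semantics, so that contradictory premises still have models. The second is a preference order on the valuations, as proposed by Y.~Shoham \cite{Sho}, so that only the best models of the premises count. This is the approach of e.g.\ \cite{Pri,AA,KM}. The present paper asks whether the consequence relations obtained in this way have a representation theorem.

Such theorems are known for two neighbouring semantics. In the simpler one, there is no order, only a fixed set of relevant valuations, called a pivot \cite{Mak}. In the richer one, the order is on states labelled by valuations, so that a valuation may have many copies \cite{KLM}. Building on the work of K.~Schlechta \cite{Sch}, J.~Ben-Naim characterized both families in a general framework which covers the paraconsistent logics $\FOUR$ and $J_3$ \cite{BNpiv,BNpref}. Both papers cite orders on valuations as their starting point, but neither characterizes the relations which these orders define.

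There are also negative results. In an infinite classical framework, there is no \emph{normal} characterization for the relations defined with labelled states \cite{Sch}, nor for the pivotal relations \cite{BNpiv}. The latter result answers a question of D.~Makinson. Roughly, a characterization is normal iff it is universally quantified and of limited size. Similar results were obtained for distance operators in \cite{BNdist} and, over finite languages, for certain revision operators by G.~Tur\'an and J.~Yaggie \cite{TY}. All these results concern universal conditions. They do not say that a representation theorem is impossible. Indeed, the pivotal relations are characterized in \cite{BNpiv} by a single condition with alternating quantifiers. To our knowledge, no standard family of consequence relations has been shown to resist conditions with arbitrary quantifiers over sets of formulas.

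Our main contribution is that Shoham's semantics over $\FOUR$ or $J_3$ gives such a family. We use the language of \cite{BNpiv}, with an infinite number $\kappa$ of atoms and arbitrary premise sets. We call \emph{characterization} any condition obtained from the statements ``$\Gamma\nm\alpha$'' by negations and conjunctions of size at most $2^\kappa$. This permits any alternation of quantifiers over formulas, sets of formulas, and valuations. It permits arbitrary auxiliary predicates on these objects, definable or not, and lists of $2^\kappa$ postulates. We show that there is no characterization for any family which contains the relations defined by orders of height at most three on all the valuations, and whose members are all defined by strict partial orders or smooth relations on pivots (Proposition~\ref{main}). The same holds in the discriminative version, where contradictory conclusions are rejected.

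The reason is specific to the many-valued setting. Classically, two valuations can be compared by a premise set which has no other model. In $\FOUR$ and $J_3$, a model always comes with all its more inconsistent variants, and these can hide its place in the order. We use this to encode an arbitrary constraint problem of size $2^\kappa$ in a consequence relation. The relation is written down from the constraints alone, while an order defining it exists exactly when the constraints have a solution. A diagonal argument then applies.

Our second contribution is a link with the Continuum Hypothesis (CH), for countably many atoms. We exhibit one explicit relation which is defined by a Shoham order iff CH holds (Proposition~\ref{CH}). We also show that, under CH, the impossibility extends to arbitrary binary preferences on valuations (Proposition~\ref{arbitrary}).

Finally, two short positive results locate the obstacle. Without the order, there is a characterization even in the discriminative version, in every semantic structure with a negation (Proposition~\ref{discr}). This removes the finiteness assumption and the assumptions on the connectives made in \cite{BNpiv}. With the order, but in a classical framework, the plain version has a characterization too (Proposition~\ref{classical}).

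Section~\ref{back} fixes the framework. Section~\ref{char} defines characterizations and contains the positive results. Section~\ref{nochar} is devoted to the main result and Section~\ref{link} to the link with CH. We conclude in Section~\ref{concl}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background}\label{back}

\subsection{Semantic structures}

\subsubsection{Definitions}

We work in ZFC and adopt the framework of \cite{BNpiv}. The power set operator is written $\cP$.

\begin{definition}
A \emph{semantic structure} is a triple $\langle\cF,\cV,\models\rangle$, where $\cF$ is a set (of formulas), $\cV$ is a set (of valuations), and ${\models}\subseteq\cV\times\cF$.
\end{definition}

\begin{notation}
For $\Gamma\subseteq\cF$, $V\subseteq\cV$, and ${\nm}\subseteq\cP(\cF)\times\cF$, we put:
\begin{align*}
M_\Gamma&:=\{v\in\cV:\forall\,\alpha\in\Gamma,\ v\models\alpha\}, &
{\bf D}&:=\{M_\Gamma:\Gamma\subseteq\cF\},\\
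T(V)&:=\{\alpha\in\cF:V\subseteq M_\alpha\}, &
{\nm}(\Gamma)&:=\{\alpha\in\cF:\Gamma\nm\alpha\}.
\end{align*}
If $\cF$ is closed under a unary connective $\neg$, we put
$$T_d(V):=\{\alpha\in T(V):\neg\alpha\notin T(V)\}.$$
\end{notation}

\subsubsection{The semantic structures defined by $\FOUR$ and $J_3$}\label{four}

Let $\cA$ be a set of atoms and $\cF_c$ the set of formulas built from $\cA$, $true$, and $false$ with $\neg$, $\vee$, and $\wedge$. The truth values are ${\bf f}=\{0\}$, ${\bf t}=\{1\}$, $\top=\{0,1\}$, and $\bot=\emptyset$.

\begin{definition}
A \emph{four-valued valuation} $v$ assigns a truth value to each atom. It is extended to $\cF_c$ by $v(true)={\bf t}$, $v(false)={\bf f}$, and the following rules:
\begin{itemize}
\item $1\in v(\neg\alpha)$ iff $0\in v(\alpha)$, and $0\in v(\neg\alpha)$ iff $1\in v(\alpha)$;
\item $1\in v(\alpha\vee\beta)$ iff $1\in v(\alpha)\cup v(\beta)$, and $0\in v(\alpha\vee\beta)$ iff $0\in v(\alpha)\cap v(\beta)$;
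\item $1\in v(\alpha\wedge\beta)$ iff $1\in v(\alpha)\cap v(\beta)$, and $0\in v(\alpha\wedge\beta)$ iff $0\in v(\alpha)\cup v(\beta)$.
\end{itemize}
We put $v\models\alpha$ iff $1\in v(\alpha)$. In the \emph{$\FOUR$ structure} \cite{Bel}, $\cV$ contains all these valuations. In the \emph{$J_3$ structure} \cite{DdC}, it contains those which assign $\bot$ to no atom.
\end{definition}

In this language, $J_3$ is Priest's logic LP with constants. In both structures, an immediate induction gives \emph{monotonicity}: if $v(p)\subseteq v'(p)$ for every atom $p$, then $v(\alpha)\subseteq v'(\alpha)$ for every formula $\alpha$.

Our constructions take place in a part common to the two structures.

\begin{notation}
We identify a set $w\subseteq\cA$ with the valuation which assigns ${\bf t}$ to the atoms in $w$ and $\top$ to the others. Thus, $\cP(\cA)=M_\cA$. The empty set of atoms, seen as a valuation, is written $\oo$. It assigns $\top$ to every atom.
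\end{notation}

\begin{definition}
Let $W,K\subseteq\cP(\cA)$. We say that $W$ \emph{covers} a finite set $F\subseteq\cA$ iff $F\subseteq w$ for some $w\in W$. We say that $K$ is a \emph{complex} iff it contains exactly those sets all of whose finite subsets belong to $K$.
\end{definition}

If the sets $u_\xi\subseteq\cA$ are pairwise disjoint, then $\bigcup_\xi\cP(u_\xi)$ is a complex. In particular, every $\cP(u)$ is one. The union of two complexes is a complex too. We use these facts without mention.

\begin{lemma}\label{cube}
In the $\FOUR$ and $J_3$ structures, the following hold:
\begin{description}
\item[$(0)$] $M_\Gamma\cap\cP(\cA)$ is closed under subsets, and $\oo\in M_\Gamma$ whenever $M_\Gamma\neq\emptyset$;
\item[$(1)$] every complex belongs to $\bf D$;
\item[$(2)$] for $W,W'\subseteq\cP(\cA)$, we have $T(W)=T(W')$ iff $T_d(W)=T_d(W')$ iff $W$ and $W'$ cover the same finite sets.
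\end{description}
\end{lemma}

\begin{proof}
Monotonicity gives $(0)$. For a finite $F\subseteq\cA$, let $\gamma_F$ be the conjunction of its atoms, with $\gamma_\emptyset=true$. Every $w\subseteq\cA$ satisfies $\gamma_F$, and $w\models\neg\gamma_F$ iff $F\not\subseteq w$.

\emph{Proof of $(1)$.} A complex $K$ is the set of models of $\cA\cup\{\neg\gamma_F: F\text{ finite},\ F\notin K\}$.

\emph{Proof of $(2)$.} By definition, $T(W)$ determines $T_d(W)$. Next, $\gamma_F\in T_d(W)$ iff $W$ covers $F$. Finally, suppose $W$ and $W'$ cover the same finite sets, $\alpha\in T(W)$, and $w'\in W'$. Let $F$ be the set of atoms of $w'$ occurring in $\alpha$. Some $w\in W$ includes $F$, so $F\models\alpha$ by $(0)$. As $F$ and $w'$ agree on the atoms of $\alpha$, we get $w'\models\alpha$. Thus $T(W)\subseteq T(W')$, and the converse is symmetric.
\end{proof}

\subsection{Ordered pivots and their consequence relations}

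\begin{definition}
Let $\langle\cF,\cV,\models\rangle$ be a semantic structure. A \emph{pivot} is a set $\cI\subseteq\cV$. A \emph{preference pivot} is a pair $\langle\cI,\prec\rangle$, where $\cI$ is a pivot and $\prec$ a binary relation on $\cI$. If $u\prec v$, we call $u$ a \emph{predecessor} of $v$. The associated choice function is given by
$$\mu(V):=\{v\in V\cap\cI: v\text{ has no predecessor in }V\}.$$
We say that $\langle\cI,\prec\rangle$ is:
\begin{itemize}
\item an \emph{ordered pivot} iff $\prec$ is irreflexive and transitive;
\item a \emph{Shoham order} iff it is an ordered pivot and $\cI=\cV$;
\item \emph{smooth} iff for all $V\in{\bf D}$, every member of $(V\cap\cI)\setminus\mu(V)$ has a predecessor in $\mu(V)$.
\end{itemize}
An ordered pivot has \emph{height at most $n$} iff it has no chain of $n+1$ elements.
\end{definition}

An ordered pivot of finite height is smooth. The smooth ordered pivots are the injective preferential models in the sense of \cite{KLM,Fre}. The choice function of any preference pivot has the following two properties:
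\begin{description}
\item[Coherence:] if $V\subseteq W$, then $\mu(W)\cap V\subseteq\mu(V)$;
\item[Expansion:] $\mu(V)\cap\mu(W)\subseteq\mu(V\cup W)$.
\end{description}

\begin{definition}
A preference pivot with choice function $\mu$ \emph{defines} the relation given by ${\nm}(\Gamma)=T(\mu(M_\Gamma))$. It \emph{discriminatively defines} the relation given by ${\nm}(\Gamma)=T_d(\mu(M_\Gamma))$. When $\prec$ is empty, these relations are called \emph{pivotal} and \emph{pivotal-discriminative}, respectively.
\end{definition}

\begin{notation}
We denote by:
\begin{itemize}
\item $\cR_n$ the family of relations defined by Shoham orders of height at most $n$;
\item $\cR_{os}$ the family of those defined by preference pivots which are ordered or smooth;
\item $\cR_{all}$ the family of those defined by arbitrary preference pivots.
\end{itemize}
The discriminative counterparts are written $\cR^d_n$, $\cR^d_{os}$, and $\cR^d_{all}$.
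\end{notation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Characterizations}\label{char}

\subsection{Definition}

\begin{definition}\label{defchar}
Let $\cF$ be infinite and $\theta:=2^{|\cF|}$. The \emph{conditions over} a set $J$ are generated as follows:
\begin{itemize}
\item every $j\in J$ is a condition;
\item if $\varphi$ is a condition, then so is $\mathrm{not}\,\varphi$;
\item if $\Psi$ is a set of at most $\theta$ conditions, then $\bigwedge\Psi$ is a condition.
\end{itemize}
A set $U\subseteq J$ \emph{satisfies} $j$ iff $j\in U$. Negation and conjunction have their usual meaning.

A \emph{characterization} of a family $\cR$ of relations on $\cP(\cF)\times\cF$ is a condition over $\cP(\cF)\times\cF$ which is satisfied exactly by the members of $\cR$.
\end{definition}

Disjunctions of size at most $\theta$ and the two constant conditions are available as abbreviations. Substituting conditions for the members of $J$ in a condition yields a condition. By induction, a condition has at most $\theta$ subconditions.

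Let us indicate the range of this definition. A normal characterization \cite{BNpiv} has the form
$$\forall\,\Gamma_1,\ldots,\Gamma_\lambda\subseteq\cF,\quad
(\Gamma_1,\ldots,\Gamma_\lambda,{\nm}(\Gamma_1),\ldots,{\nm}(\Gamma_\lambda))\in\Phi,$$
where $\lambda\leq|\cF|$ and $\Phi$ is an arbitrary relation. Each statement ${\nm}(\Gamma)=\Delta$ is a conjunction of size $|\cF|$. As $\theta^\lambda\leq\theta$, membership in $\Phi$ is a disjunction of at most $\theta$ conjunctions of such statements, and the block of quantifiers is a conjunction of size at most $\theta$. So, normal characterizations are characterizations.

For the same reason, we may use any finite sequence of universal and existential blocks, and we may conjoin $\theta$ postulates of this kind. When $|\cV|\leq\theta$, as in the classical, $\FOUR$, and $J_3$ structures, we may also quantify over valuations. This covers all the conditions used in \cite{BNpiv}, whether syntactic or not. Some bound on the size is necessary: with disjunctions of size $2^\theta$, every family could be characterized by listing its members.

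\subsection{The case without order}

It is shown in \cite{BNpiv} that, in any semantic structure, $\nm$ is pivotal iff for all $\Gamma$,
$${\nm}(\Gamma)=T(\{v\in M_\Gamma:\forall\,\Delta\subseteq\cF,\text{ if }v\in M_\Delta\text{, then }v\in M_{{\nm}(\Delta)}\}).$$
The discriminative case is treated there only for finite $\cV$, under assumptions on $\neg$, $\vee$, and $\wedge$. None of these is needed.

\begin{definition}
Given $\nm$, let $\cI^*$ be the set of all $v\in\cV$ such that, for every $\Gamma$ with $v\in M_\Gamma$ and every $\alpha$:
\begin{description}
\item[$(a)$] if $\alpha\in{\nm}(\Gamma)$, then $v\models\alpha$;
\item[$(b)$] if $\alpha\in\Gamma\setminus{\nm}(\Gamma)$, then $v\models\neg\alpha$.
\end{description}
\end{definition}

\begin{proposition}\label{discr}
Let $\langle\cF,\cV,\models\rangle$ be a semantic structure with $\cF$ closed under a unary connective $\neg$. Then, $\nm$ is pivotal-discriminative iff ${\nm}(\Gamma)=T_d(M_\Gamma\cap\cI^*)$ for all $\Gamma\subseteq\cF$.
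\end{proposition}

\begin{proof}
Direction ``$\leftarrow$'' is trivial.

Direction ``$\rightarrow$''. Suppose ${\nm}(\Gamma)=T_d(M_\Gamma\cap\cI)$ for all $\Gamma$. The members of $\cI$ clearly satisfy $(a)$. If $\alpha\in\Gamma\setminus{\nm}(\Gamma)$, then $\alpha\in T(M_\Gamma\cap\cI)\setminus T_d(M_\Gamma\cap\cI)$, so they satisfy $(b)$ too. Thus, $\cI\subseteq\cI^*$.

If $\Gamma\nm\alpha$, then $M_\Gamma\cap\cI^*\subseteq M_\alpha$ by $(a)$, and $M_\Gamma\cap\cI^*\not\subseteq M_{\neg\alpha}$ because $\cI\subseteq\cI^*$.

Conversely, let $\alpha\in T_d(M_\Gamma\cap\cI^*)$. Some $v\in\cI^*$ satisfies $\Gamma\cup\{\alpha\}$ but not $\neg\alpha$. By $(b)$, $\Gamma\cup\{\alpha\}\nm\alpha$. Moreover, $M_\Gamma\cap\cI\subseteq M_\alpha$, so $M_{\Gamma\cup\{\alpha\}}\cap\cI=M_\Gamma\cap\cI$. Hence, $\Gamma\nm\alpha$.
\end{proof}

\subsection{The case where pairs of valuations are definable}

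The next result is the familiar observation that a preference is revealed by the choices made in pairs.

\begin{proposition}\label{classical}
Suppose $\cF$ is infinite and every set of at most two valuations belongs to $\bf D$. Then, the family of relations defined by ordered pivots has a characterization. So has the family of those defined by Shoham orders.
\end{proposition}

\begin{proof}
We have $M_{T(W)}=W$ whenever $|W|\leq2$. In particular, $|\cV|\leq\theta$. Given $\nm$, put $v\in\cI$ iff $v\in M_{{\nm}(T(\{v\}))}$. For $u,v\in\cI$, put $u\prec v$ iff $v\notin M_{{\nm}(T(\{u,v\}))}$.

If an ordered pivot with choice function $\mu$ defines $\nm$, then $M_{{\nm}(T(W))}=\mu(W)$ whenever $|W|\leq2$. So, that ordered pivot is $\langle\cI,\prec\rangle$. It therefore suffices to state that $\langle\cI,\prec\rangle$ is an ordered pivot (resp.\ a Shoham order) and defines $\nm$. This is a condition, since ``$v\in\cI$'' and ``$u\prec v$'' are conditions and all quantifiers range over sets of size at most $\theta$.
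\end{proof}

This applies to the classical propositional structures. It also applies to $\FOUR$ and $J_3$ if the implication $\supset$ of \cite{Avr,AA} is added to the language, since $M_{\alpha\supset false}$ is then the complement of $M_\alpha$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Nonexistence of characterizations}\label{nochar}

Here is our main result.

\begin{proposition}\label{main}
Suppose $\cA$ is infinite and $\langle\cF_c,\cV,\models\rangle$ is the $\FOUR$ or the $J_3$ structure. Let $\cR$ be a family of relations on $\cP(\cF_c)\times\cF_c$ such that
$$\cR_3\subseteq\cR\subseteq\cR_{os}\qquad\text{or}\qquad\cR^d_3\subseteq\cR\subseteq\cR^d_{os}.$$
Then, $\cR$ has no characterization in the sense of Definition~\ref{defchar}.
\end{proposition}

This covers the families given by Shoham orders, by well-founded Shoham orders, by ordered pivots, by smooth ordered pivots, and by smooth preference pivots, each in both versions.

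Throughout the section, we keep the assumptions of Proposition~\ref{main} on the structure. We put $\kappa:=|\cA|=|\cF_c|$, $\theta:=2^\kappa$, and $\Omega:=\{0,1\}^\kappa$. We first describe a problem which no condition expresses. Then, we translate it into consequence relations.

\subsection{Puzzles}

\begin{definition}
A \emph{puzzle} is a set $N\subseteq\Omega^4$. A \emph{solution} of $N$ is a pair of functions $\sigma_0,\sigma_1$ from $\Omega$ to $\Omega$ such that
$$\forall\,x_0,x_1\in\Omega,\quad(x_0,\sigma_0(x_0),x_1,\sigma_1(x_1))\notin N.$$
\end{definition}

Intuitively, two players are questioned separately, player $i$ replies $\sigma_i(x)$ to question $x$, and $N$ lists the forbidden outcomes. This is the pattern of Henkin's branching quantifier. The next two lemmas adapt classical ideas: Tseitin's naming of subformulas \cite{Tse}, and the diagonal proof that some analytic set is not Borel (see \cite{Kec}).

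\begin{notation}
Fix two distinct elements ${\bf 0},{\bf 1}\in\Omega$ and an injection $\pi:\Omega^4\to\Omega$ whose range omits $\theta$ points. For $U\subseteq\Omega^4$ and $j\in\Omega^4$, let $\chi_U(j)$ be $\bf 1$ if $j\in U$, and $\bf 0$ otherwise. Put
$$\pin(U):=\{(\pi(j),a,x,b): j\in\Omega^4,\ a,x,b\in\Omega,\ a\neq\chi_U(j)\}.$$
\end{notation}

A pair $\sigma_0,\sigma_1$ solves $\pin(U)$ iff $\sigma_0(\pi(j))=\chi_U(j)$ for all $j$.

\begin{lemma}\label{naming}
For every condition $\varphi$ over $\Omega^4$, there is a puzzle $N_\varphi$ such that, for all $U\subseteq\Omega^4$, $U$ satisfies $\varphi$ iff $N_\varphi\cup\pin(U)$ has a solution.
\end{lemma}

\begin{proof}
Extend $\pi$ injectively to the compound subconditions of $\varphi$. Write each conjunction among them as $\bigwedge_{\xi\in X}\psi_\xi$, with $X\subseteq\Omega\setminus\{{\bf 1}\}$.

Put in $N_\varphi$ all quadruples $(x,a,x,a')$ with $a\neq a'$. They force $\sigma_0$ and $\sigma_1$ to be the same function $\sigma$. Any requirement on the values of $\sigma$ at two given points, possibly equal, can now be imposed by adding the quadruples which violate it. We impose the following:
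\begin{itemize}
\item for each subcondition $\psi=\mathrm{not}\,\psi'$: $\sigma(\pi(\psi))={\bf 1}$ iff $\sigma(\pi(\psi'))\neq{\bf 1}$;
\item for each subcondition $\psi=\bigwedge_{\xi\in X}\psi_\xi$: $\sigma(\pi(\psi))\in X\cup\{{\bf 1}\}$;
\item for each such conjunction $\psi$ and each $\xi\in X$: if $\sigma(\pi(\psi))={\bf 1}$, then $\sigma(\pi(\psi_\xi))={\bf 1}$; and if $\sigma(\pi(\psi))=\xi$, then $\sigma(\pi(\psi_\xi))\neq{\bf 1}$;
\item $\sigma(\pi(\varphi))={\bf 1}$.
\end{itemize}
If $\sigma$ solves $N_\varphi\cup\pin(U)$, then, by induction on subconditions, $\sigma(\pi(\psi))={\bf 1}$ iff $U$ satisfies $\psi$. So, $U$ satisfies $\varphi$.

Conversely, suppose $U$ satisfies $\varphi$. Put $\sigma(\pi(j))=\chi_U(j)$ for $j\in\Omega^4$. For a compound subcondition $\psi$, let $\sigma(\pi(\psi))$ be $\bf 1$ if $U$ satisfies $\psi$, and the index of a false conjunct if $\psi$ is a false conjunction. Let $\sigma$ be $\bf 0$ everywhere else. This is a solution.
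\end{proof}

\begin{lemma}\label{diagonal}
No condition over $\Omega^4$ is satisfied exactly by the puzzles which have a solution.
\end{lemma}

\begin{proof}
Suppose there is one. For each quadruple $j$, the statement ``$j\in U\cup\pin(U)$'' is a condition on $U$, as it depends on at most two memberships in $U$. By substitution and negation, we get a condition $\varphi$ such that $U$ satisfies $\varphi$ iff $U\cup\pin(U)$ has no solution. Now, take $U=N_\varphi$. By Lemma~\ref{naming}, $U$ satisfies $\varphi$ iff $U\cup\pin(U)$ has a solution. This is a contradiction.
\end{proof}

\subsection{The consequence relations associated with a puzzle}\label{construction}

\begin{notation}\label{blocks}
Partition $\cA$ into the following \emph{blocks}, each of size $\kappa$:
$$Y,\quad Z,\quad Q_k,\quad B_{n,0},\ B_{n,1},\ B_{n,2},\quad L_{n,0},\ L_{n,1}\qquad(k,n\in\mathbb N).$$
Put $Q:=\bigcup_kQ_k$, $B:=Q\cup\bigcup_{n,r}B_{n,r}$, and $L:=\bigcup_{n,i}L_{n,i}$.

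Identify each block $C$ with a copy of $\kappa\times\{0,1\}$. For $x\in\Omega$, let $C[x]\subseteq C$ be the graph of $x$. Thus, $C[x]\neq\emptyset$, and $C[x]\subseteq C[x']$ only if $x=x'$.
\end{notation}

\begin{definition}
A \emph{move} is a tuple $e=(x_0,a_0,x_1,a_1,\tau)\in\Omega^4\times\{0,1,2\}$. We write $x_i(e)$, $a_i(e)$, $\tau(e)$ for its components, and call $\tau(e)$ its \emph{tag}. A \emph{play} is an infinite sequence $s=(s_0,s_1,\ldots)$ of moves, and $s|n:=(s_0,\ldots,s_{n-1})$. It is an \emph{$N$-play} iff the first four components of every $s_n$ form a member of $N$.
\end{definition}

There are $\theta$ moves, $\theta$ plays, and $\theta$ subsets of $B$. We fix an injective coding of these objects by members of $\Omega$. If $c$ is such an object, $C[c]$ stands for $C[x]$, where $x$ is the code of $c$.

\begin{definition}
Let $t=(t_0,\ldots,t_{n-1})$ be a finite sequence of moves, $i\in\{0,1\}$, and $x\in\Omega$. The \emph{switch} $h(t,i,x)$, of \emph{type} $(n,i)$, is the set
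$$B\setminus\Big(B_{n,i}[x]\cup\bigcup_{m<n}\big(B_{m,0}[x_0(t_m)]\cup B_{m,1}[x_1(t_m)]\cup B_{m,2}[t_m]\big)\Big).$$
For a play $s$, we put $h^s_{n,i}:=h(s|n,i,x_i(s_n))$ and $H_s:=\{h^s_{n,i}:n\in\mathbb N,\ i\in\{0,1\}\}$.
\end{definition}

\begin{lemma}\label{switches}
Let $t$ have length $n$ and let $s$ be a play. Then:
\begin{description}
\item[$(0)$] $h(t',i',x')\subseteq h(t,i,x)$ iff either $(t',i',x')=(t,i,x)$, or $t'$ properly extends $t$ and $x_i(t'_n)=x$;
\item[$(1)$] $h^s_{n,i}$ includes both $h^s_{n+1,0}$ and $h^s_{n+1,1}$;
\item[$(2)$] a switch which includes a member of $H_s$ belongs to $H_s$.
\end{description}
\end{lemma}

\begin{proof}
The inclusion in $(0)$ means that, in each block, what is removed to form $h(t,i,x)$ is also removed to form $h(t',i',x')$. In each block $C$, the removed part is empty or a single set $C[\cdot]$. The blocks $B_{m,2}$ with $m<n$ thus require that $t'$ extend $t$. In that case, the two switches agree on all $B_{m,r}$ with $m<n$, and only $B_{n,i}$ remains to be checked. If $t'=t$, this block requires $i'=i$ and $x'=x$. Otherwise, it requires $x_i(t'_n)=x$. This shows $(0)$, from which $(1)$ and $(2)$ follow at once.
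\end{proof}

In particular, a switch determines its triple $(t,i,x)$. We need five more kinds of valuations.

\begin{definition}\mbox{}
\begin{itemize}
\item An \emph{answer} is a set $L_{n,i}[a]$, with $a\in\Omega$.
\item A \emph{mask} is a set $h\setminus Q_k[a]$, with $h$ a switch, $k\in\mathbb N$, and $a\in\Omega$.
\item A \emph{filler} is a set $u$ such that $Q\subseteq u\subseteq B$ and $u$ is not a switch.
\item A \emph{key} is a set $Z[u]$, with $u$ a filler.
\item A \emph{target} is a set $Y[s]$, with $s$ a play.
\end{itemize}
\end{definition}

Every switch includes $Q$. Hence, a mask determines $h$, $k$, and $a$, and the six kinds are pairwise disjoint. None of them contains $\oo$. There are at least two fillers, namely $Q$ and $B$.

\begin{definition}\label{defnu}
Let $N$ be a puzzle and $V\subseteq\cV$. We denote by $\nu_N(V)$ the set of all $w\in V$ for which one of the following holds:
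\begin{description}
\item[$(\nu0)$] $w$ is $\oo$, an answer, or a key;
\item[$(\nu1)$] $w$ is a filler and $V$ contains no key different from $Z[w]$;
\item[$(\nu2)$] $w$ is a mask $h\setminus Q_k[a]$, with $h$ of type $(n,i)$, and $L_{n,i}[a]\notin V$;
\item[$(\nu3)$] $w=Y[s]$ for an $N$-play $s$, $V\cap H_s=\emptyset$, and $V$ contains no answer $L_{n,i}[a]$ with $a\neq a_i(s_n)$.
\end{description}
The relations $\nm_N$ and $\nm^d_N$ are given by
$${\nm_N}(\Gamma):=T(\nu_N(M_\Gamma)),\qquad{\nm^d_N}(\Gamma):=T_d(\nu_N(M_\Gamma)).$$
\end{definition}

Note that $\nu_N$ satisfies Coherence and never chooses a switch.

Here is the intended reading. The switch $h(t,i,x)$ is the question $x$, put to player $i$ after the history $t$. An order replies by placing an answer below that switch. The masks make the reply invisible in the consequence relation. The target $Y[s]$ needs a predecessor in $H_s$, and transitivity forces the reply at that switch to differ from the one recorded in $s$. The keys prevent fillers from standing in for switches. The tags prevent an order from replacing replies by infinite descending chains of switches.

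\subsection{From solutions to orders}

\begin{lemma}\label{yes}
If $N$ has a solution, then ${\nm_N}\in\cR_3$ and ${\nm^d_N}\in\cR^d_3$.
\end{lemma}

\begin{proof}
Let $\sigma_0,\sigma_1$ be a solution. Let $\prec$ be the relation on $\cV$ which consists of the following pairs:
\begin{description}
\item[$(a)$] $Z[u']\prec u$, for distinct fillers $u$ and $u'$;
\item[$(b)$] $L_{n,i}[a]\prec h\setminus Q_k[a]$, for every switch $h$ of type $(n,i)$ and all $k$, $a$;
\item[$(c)$] $L_{n,i}[\sigma_i(x)]\prec h(t,i,x)$, for $t$ of length $n$;
\item[$(d)$] $L_{n,i}[a]\prec Y[s]$, for every $N$-play $s$ and $a\neq a_i(s_n)$;
\item[$(e)$] $h^s_{n,i}\prec Y[s]$, for every $N$-play $s$ such that $\sigma_i(x_i(s_n))\neq a_i(s_n)$;
\item[$(f)$] $\oo\prec v$, for every $v\in\cV$ other than $\oo$, the answers, keys, fillers, masks, switches, and targets of $N$-plays.
\end{description}
Only a switch can occur both on the left and on the right of $\prec$. So, if $u\prec v\prec w$, the two pairs come from $(c)$ and $(e)$, and then $u\prec w$ by $(d)$. Thus, $\langle\cV,\prec\rangle$ is a Shoham order of height at most 3.

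Let $\mu$ be its choice function and $V\in{\bf D}$. We will show:
\begin{description}
\item[$(0)$] a valuation other than a switch belongs to $\mu(V)$ iff it belongs to $\nu_N(V)$;
\item[$(1)$] $\nu_N(V)$ covers every finite subset of a switch of $\mu(V)$.
\end{description}
It follows that $\mu(V)$ and $\nu_N(V)$ are subsets of $\cP(\cA)$ which cover the same finite sets. Lemma~\ref{cube}~$(2)$ then gives the result.

\emph{Proof of $(0)$.} We may assume $V\neq\emptyset$, so $\oo\in V$. The valuations $v$ of clause $(f)$ belong to neither set. For $\oo$, answers, keys, fillers, and masks, the claim is immediate.

For the target of an $N$-play $s$, compare $(d)$ and $(e)$ with $(\nu3)$. It suffices to show that if $V$ meets $H_s$, then $Y[s]$ has a predecessor in $V$. By Lemmas~\ref{cube}~$(0)$ and~\ref{switches}~$(1)$, there is $n$ such that $V$ contains both $h^s_{n,0}$ and $h^s_{n,1}$. The first four components of $s_n$ form a member of $N$, and $\sigma_0,\sigma_1$ is a solution. So, $\sigma_i(x_i(s_n))\neq a_i(s_n)$ for some $i$, and $(e)$ applies.

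\emph{Proof of $(1)$.} Let $h=h(t,i,x)\in\mu(V)$ have type $(n,i)$, and put $a=\sigma_i(x)$. By $(c)$, $L_{n,i}[a]\notin V$. All the masks $h\setminus Q_k[a]$ belong to $V$ by Lemma~\ref{cube}~$(0)$, hence to $\nu_N(V)$. A finite subset of $h$ is disjoint from some $Q_k$, so it is included in one of these masks.
\end{proof}

\subsection{From orders to solutions}

\begin{lemma}\label{no}
If $N$ has no solution, then ${\nm_N}\notin\cR_{os}$ and ${\nm^d_N}\notin\cR^d_{os}$.
\end{lemma}

\begin{proof}
Suppose $\langle\cI,\prec\rangle$ is ordered or smooth, and either defines $\nm_N$ or discriminatively defines $\nm^d_N$. Let $\mu$ be its choice function and write $\nu$ for $\nu_N$. In both cases, Lemma~\ref{cube} gives:
\begin{description}
\item[$(0)$] for every complex $K$, $\mu(K)$ and $\nu(K)$ cover the same finite sets.
\end{description}
We will show the following four facts, and then derive a contradiction.
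\begin{description}
\item[$(1)$] Let $X$ be $Y$ or $B$, let $\emptyset\neq u\subseteq X$, and let $K$ be a complex no member of which meets $X$. Suppose that, for all $w\subsetneq u$, no member of $\nu(\cP(w)\cup K)$ meets $X$. Then, $u\in\mu(\cP(u)\cup K)$ iff $u\in\nu(\cP(u)\cup K)$.
\item[$(2)$] Let $s$ be an $N$-play and $K$ a complex no member of which meets $Y$. Then, $Y[s]\in\mu(\cP(Y[s])\cup K)$ iff $K\cap H_s=\emptyset$ and $K$ contains no answer $L_{n,i}[a]$ with $a\neq a_i(s_n)$.
\item[$(3)$] Every filler has a predecessor which is a subset of $Z$.
\item[$(4)$] Every switch $h\in\cI$ of type $(n,i)$ has a predecessor which is a subset of $h$, of $Z$, or of some answer $L_{n,i}[a]$.
\end{description}

\emph{Proof of $(1)$.} Let $\emptyset\neq w\subsetneq u$. By $(0)$, applied to singletons, no member of $\mu(\cP(w)\cup K)$ meets $X$. So, neither $\mu$ nor $\nu$ chooses $w$ in $\cP(w)\cup K$. By Coherence, neither chooses $w$ in $\cP(u)\cup K$. Take $p\in u$. Each of the sets $\mu(\cP(u)\cup K)$ and $\nu(\cP(u)\cup K)$ therefore covers $\{p\}$ iff it contains $u$. Now, apply $(0)$.

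\emph{Proof of $(2)$.} The only sets meeting $Y$ that $\nu$ ever chooses are targets, and no target is properly included in $Y[s]$. So, $(1)$ applies with $u=Y[s]$, and the claim is $(\nu3)$.

\emph{Proof of $(3)$.} Let $u$ be a filler. Put
$$K_1:=\cP(Z[u])\cup\cP(L),\qquad K_2:=\cP(Z)\cup\cP(L).$$
Let $w\subsetneq u$ and $r\in\{1,2\}$. As $K_r$ contains all answers, $\nu(\cP(w)\cup K_r)$ contains no mask. As $K_r$ contains $Z[u]$ and $u\not\subseteq w$, it contains no filler. So, $(1)$ applies with $X=B$ to both $K_1$ and $K_2$.

The only key in $K_1$ is $Z[u]$, while $K_2$ contains all keys. By $(\nu1)$, we get $u\in\mu(\cP(u)\cup K_1)$ and $u\notin\mu(\cP(u)\cup K_2)$. Hence, $u\in\cI$ and $u$ has a predecessor in $K_2\setminus K_1\subseteq\cP(Z)$.

\emph{Proof of $(4)$.} Let $\Lambda$ be the family of all subsets of the answers $L_{n,i}[a]$, $a\in\Omega$. Its members are the subsets of $L_{n,i}$ which include no pair $\{(\xi,0),(\xi,1)\}$, so it is a complex. Put $K:=\cP(h)\cup\cP(Z)\cup\Lambda$. Let $F$ consist of the two atoms $(0,0)$ and $(0,1)$ of the block $B_{n,2}$. Then, $F\subseteq h$.

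We claim that $\nu(K)$ does not cover $F$. As $K$ contains all keys, $\nu(K)$ contains no filler. Consider a mask $h'\setminus Q_k[a]\in\nu(K)$. It is included in $h$, and $Q\subseteq h$, so $h'\subseteq h$. As $\Lambda\subseteq K$, $(\nu2)$ excludes $h'=h$. By Lemma~\ref{switches}~$(0)$, $h'=h(t',i',x')$ with $t'$ of length greater than $n$. Thus, $h'$ is disjoint from $B_{n,2}[t'_n]$, which contains one of the two atoms of $F$. This shows the claim.

By $(0)$, $h\notin\mu(K)$. As $h\in\cI$, it has a predecessor in $K$.

\emph{Construction of a play.} For each switch $h\in\cI$, fix a predecessor $g(h)$ as in $(4)$. With every switch $h$, of type $(n,i)$, we associate a reply $\rho(h)\in\Omega$ and a tag $\tau(h)\in\{0,1,2\}$:
\begin{itemize}
\item if $h\in\cI$ and $g(h)\subseteq L_{n,i}[a]$ for some $a$, then $\rho(h)$ is such an $a$; otherwise, $\rho(h):={\bf 0}$;
\item if $h\in\cI$ and $g(h)$ is a switch $h(t',i',x')\subsetneq h$, then $\tau(h):=\tau(t'_n)$; otherwise, $\tau(h):=0$.
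\end{itemize}
We build an $N$-play $s$ by recursion. Suppose $t=s|n$ is built. Put $\sigma_i(x):=\rho(h(t,i,x))$. This pair of functions is not a solution of $N$. So, there are $x_0,x_1$ such that $(x_0,\sigma_0(x_0),x_1,\sigma_1(x_1))\in N$. Let $s_n$ be this quadruple, followed by a tag different from both $\tau(h(t,0,x_0))$ and $\tau(h(t,1,x_1))$. We obtain:
\begin{description}
\item[$(5)$] for all $n$ and $i$, $\rho(h^s_{n,i})=a_i(s_n)$ and $\tau(h^s_{n,i})\neq\tau(s_n)$.
\end{description}
Put $y:=Y[s]$ and consider the complex
$$K_0:=\cP(y)\cup\cP(Z)\cup\bigcup_{n,i}\cP(L_{n,i}[a_i(s_n)]).$$
By $(2)$, $y\in\mu(K_0)$. Therefore:
\begin{description}
\item[$(6)$] $y\in\cI$, and $y$ has no predecessor in $K_0$.
\end{description}
From $(4)$, $(5)$, and the definition of $\rho$, we get:
\begin{description}
\item[$(7)$] if $h\in H_s\cap\cI$, then $g(h)\in K_0$ or $g(h)\subseteq h$.
\end{description}
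Finally, suppose $u\subseteq B$ and $u\prec y$. Then, $y\notin\mu(\cP(y)\cup\cP(u))$. By $(2)$, $u$ includes a member of $H_s$, and hence includes $Q$. With Lemma~\ref{switches}~$(2)$, this gives:
\begin{description}
\item[$(8)$] if $u\subseteq B$ and $u\prec y$, then $u$ is a filler or a member of $H_s$.
\end{description}

\emph{Case 1: $\langle\cI,\prec\rangle$ is ordered.} By $(3)$, $(6)$, and transitivity, no filler is a predecessor of $y$. So, by $(8)$, every predecessor of $y$ included in $B$ belongs to $H_s$.

By $(2)$, $y\notin\mu(K_0\cup\cP(B))$. By $(6)$, $y$ thus has a predecessor included in $B$, say $h=h^s_{n,i}$. By transitivity, $g(h)\prec y$. By $(6)$, $(7)$, and irreflexivity, $g(h)\subsetneq h$. So, $g(h)\in H_s$ too. By Lemma~\ref{switches}~$(0)$, $g(h)=h^s_{n',i'}$ with $n'>n$. Then, $\tau(h)=\tau(s_n)$ by definition, which contradicts $(5)$.

\emph{Case 2: $\langle\cI,\prec\rangle$ is smooth.} Put $K:=K_0\cup\cP(B)$. It is a complex, so $K\in{\bf D}$. By $(2)$, $y\notin\mu(K)$. By smoothness, $y$ has a predecessor $u\in\mu(K)$. By $(6)$ and $(8)$, $u$ is a filler or a member of $H_s$. By $(3)$ or $(7)$, respectively, $u$ has a predecessor in $K$. This contradicts $u\in\mu(K)$.
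\end{proof}

\subsection{The impossibility result}

\begin{proof}[Proof of Proposition~\ref{main}]
Fix $\Gamma$ and $\alpha$, and let $N$ vary. In Definition~\ref{defnu}, $N$ occurs only in the requirement that $s$ be an $N$-play. So, for each $w\in\cV$, the statement ``$w\in\nu_N(M_\Gamma)$'' is either independent of $N$ or a countable conjunction of memberships in $N$. Now,
$$\Gamma\nm_N\alpha\quad\text{iff}\quad\forall\,w\in\cV\setminus M_\alpha,\ w\notin\nu_N(M_\Gamma).$$
As $|\cV|=\theta$, this statement about $N$ is a condition over $\Omega^4$. So is $\Gamma\nm^d_N\alpha$, which says that $\Gamma\nm_N\alpha$ and not $\Gamma\nm_N\neg\alpha$.

Suppose $\cR_3\subseteq\cR\subseteq\cR_{os}$ and $\cR$ has a characterization. Substituting the above conditions in it, we get a condition over $\Omega^4$ which $N$ satisfies iff ${\nm_N}\in\cR$. By Lemmas~\ref{yes} and~\ref{no}, ${\nm_N}\in\cR$ iff $N$ has a solution. This contradicts Lemma~\ref{diagonal}. In the discriminative case, use $\nm^d_N$ instead of $\nm_N$.
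\end{proof}

\begin{remark}
Apart from its size, the language enters the proof only through Lemma~\ref{cube}. So, Proposition~\ref{main} remains true if we add finitely many connectives whose truth tables are monotonic for $\subseteq$. In $\FOUR$, this covers the union and the intersection of truth values, i.e.\ the bilattice connectives $\oplus$ and $\otimes$ of \cite{AA}.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A link with the Continuum Hypothesis}\label{link}

In this section, $\cA$ is countably infinite and the structure is that of $\FOUR$ or $J_3$. Thus, $\Omega=\{0,1\}^{\mathbb N}$.

\subsection{A relation whose representability is equivalent to CH}

Take the blocks and the codes of Section~\ref{construction} to be computable. Through a computable pairing function, each $a\in\Omega$ \emph{lists} a sequence of members of $\Omega$. Put
$$N^*:=\{(x_0,a_0,x_1,a_1)\in\Omega^4: a_0\text{ does not list }x_1\text{ and }a_1\text{ does not list }x_0\}.$$
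Valuations, plays, and sets of formulas are all coded by reals. So, $\nm_{N^*}$ is defined in second-order arithmetic, without parameters.

\begin{proposition}\label{CH}
In the $\FOUR$ and $J_3$ structures over a countably infinite set of atoms, the following are equivalent:
\begin{description}
\item[$(0)$] CH holds;
\item[$(1)$] $\nm_{N^*}$ is defined by a Shoham order;
\item[$(2)$] $\nm_{N^*}$ is defined by a preference pivot which is ordered or smooth.
\end{description}
\end{proposition}

\begin{proof}
By Lemmas~\ref{yes} and~\ref{no}, it suffices to show that $N^*$ has a solution iff CH holds. This is a theorem of W.~Sierpi\'nski \cite{Sie}, whose proof we recall.

Under CH, well-order $\Omega$ in type $\omega_1$. Let $\sigma_0(x)=\sigma_1(x)$ list $x$ and all the elements before it. This is a solution.

Suppose CH fails and let $\sigma_0,\sigma_1$ be given. Take $X\subseteq\Omega$ of size $\aleph_1$. Some $x_1\in\Omega$ is listed by no $\sigma_0(x)$ with $x\in X$. Some $x_0\in X$ is not listed by $\sigma_1(x_1)$. Then, $(x_0,\sigma_0(x_0),x_1,\sigma_1(x_1))\in N^*$.
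\end{proof}

Hence, if ZFC is consistent, it does not decide whether this particular relation has a Shoham semantics.

\subsection{Arbitrary preference relations}

Lemma~\ref{no} relies on the preference being a strict partial order or smooth. Under CH, another construction dispenses with both. It exploits the fact that very different pivots can define the same pivotal relation.

We need the known fact that the nonstationary subsets of $\omega_1$ do not form a generalized Borel set \cite{HS}. We include the short proof, in our terminology.

\begin{lemma}\label{baire}
No condition over $\omega_1$ whose conjunctions have size at most $\aleph_1$ is satisfied exactly by the nonstationary sets.
\end{lemma}

\begin{proof}
Give $\cP(\omega_1)$ the topology in which a basic open set prescribes $S\cap\beta$ for some $\beta<\omega_1$. Call \emph{meagre} a union of $\aleph_1$ nowhere dense sets. The sets which differ from an open set by a meagre set are closed under complements and unions of size $\aleph_1$. So, every condition defines such a set. It therefore suffices to show that, outside any meagre set, every basic open set contains both a stationary and a nonstationary set.

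Let $X_\xi$ $(\xi<\omega_1)$ be nowhere dense and let $S\cap\beta_0$ be prescribed. Given $S\cap\beta_\xi$, decide freely whether $\beta_\xi\in S$. Then, prescribe $S$ up to some countable $\beta_{\xi+1}>\beta_\xi$ so as to ensure $S\notin X_\xi$. Take unions at limits. The $\beta_\xi$ form a closed unbounded set. Putting all of them in $S$ makes $S$ stationary, and leaving all of them out makes $S$ nonstationary.
\end{proof}

\begin{proposition}\label{arbitrary}
Assume CH. In the $\FOUR$ and $J_3$ structures over a countably infinite set of atoms, there is no characterization for any family $\cR$ such that $\cR_2\subseteq\cR\subseteq\cR_{all}$ or $\cR^d_2\subseteq\cR\subseteq\cR^d_{all}$.
\end{proposition}

\begin{proof}
We use the blocks $Z$ and $Q_k$ of Notation~\ref{blocks} and identify $\omega_1$ with $\Omega$. The letter $\delta$ ranges over the countable nonzero limit ordinals. In this proof, the \emph{keys} are the sets $Z[\delta]$. For each $\delta$, fix an increasing sequence $\eta_\delta:\mathbb N\to\delta$ cofinal in $\delta$. For a finite $E\subseteq\mathbb N$, put
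$$w(\delta,E):=Q\setminus\bigcup_{k\in E}Q_k[\eta_\delta(k)].$$
Let $\cI_\delta$ be the pivot made of all the $w(\delta,E)$. It is closed under non-empty unions, which correspond to intersections of the sets $E$.

For $S\subseteq\omega_1$ and $V\subseteq\cV$, let $\nu_S(V)$ consist of those members of $V$ which are $\oo$, or a key, or a member of $\cI_\delta$ for some $\delta\in S$ such that $V$ contains no key different from $Z[\delta]$. Define $\nm_S$ and $\nm^d_S$ from $\nu_S$ as in Definition~\ref{defnu}. We will show:
\begin{description}
\item[$(0)$] if $S$ is nonstationary, then ${\nm_S}\in\cR_2$ and ${\nm^d_S}\in\cR^d_2$;
\item[$(1)$] if $S$ is stationary, then ${\nm_S}\notin\cR_{all}$ and ${\nm^d_S}\notin\cR^d_{all}$.
\end{description}
Each statement ``$w\in\nu_S(M_\Gamma)$'' is independent of $S$ or a disjunction of memberships in $S$. As in the proof of Proposition~\ref{main}, a characterization of $\cR$ would thus yield a condition over $\omega_1$ which expresses nonstationarity. Since $\theta=\aleph_1$, this contradicts Lemma~\ref{baire}.

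\emph{Proof of $(0)$.} Take a closed unbounded set $G$ which contains $0$ and no $\delta\in S$. For each $\delta\in S$, the set $G\cap\delta$ has a greatest element. For $\gamma\in G$, let $S_\gamma$ be the set of those $\delta\in S$ for which this element is $\gamma$. It is countable, being bounded by the next element of $G$.

We define sets $\cI'_\delta\subseteq\cI_\delta$ for $\delta\in S$. For each $\gamma$ with $S_\gamma\neq\emptyset$, let $(\delta_m,E_m)_{m\in\mathbb N}$ enumerate all pairs $(\delta,E)$ with $\delta\in S_\gamma$, each infinitely often. Choose $k_0<k_1<\cdots$ such that $k_m$ exceeds all members of $E_m$ and $\eta_{\delta_m}(k_m)>\gamma$. Put $w(\delta_m,E_m\cup\{k_m\})$ in $\cI'_{\delta_m}$.

From this valuation, we can read off $k_m$, which indexes the last block $Q_k$ that it does not include, and the ordinal $\eta_{\delta_m}(k_m)$. The latter determines $\gamma$, and then $k_m$ determines $m$. So, the sets $\cI'_\delta$ are pairwise disjoint. Moreover, $\cI'_\delta$ contains $w(\delta,E\cup\{k\})$ for every $E$ and infinitely many $k$. Hence, for each $w\in\cI_\delta$, the set $\cI'_\delta\cap\cP(w)$ covers every finite subset of $w$.

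Put $Z[\delta']\prec w$ whenever $w\in\cI'_\delta$ and $\delta'\neq\delta$. Put $\oo\prec v$ for every valuation $v$ other than $\oo$, the keys, and the members of the sets $\cI'_\delta$. This is a Shoham order of height at most 2. By disjointness, its choice function $\mu$ is given on $\bf D$ by the definition of $\nu_S$, with $\cI'_\delta$ in place of $\cI_\delta$. By Lemma~\ref{cube}~$(0)$, $\mu(V)$ and $\nu_S(V)$ cover the same finite sets for all $V\in{\bf D}$. We conclude with Lemma~\ref{cube}~$(2)$.

\emph{Proof of $(1)$.} Suppose a preference pivot, with choice function $\mu$, defines $\nm_S$ or discriminatively defines $\nm^d_S$. By Lemma~\ref{cube}, $\mu(K)$ and $\nu_S(K)$ cover the same finite sets for every complex $K$.

Let $\delta\in S$ and $K_\delta:=\cP(Q)\cup\cP(Z[\delta])$. As $Q=w(\delta,\emptyset)\in\nu_S(K_\delta)$, there is a non-empty $u_\delta\subseteq Q$ in $\mu(K_\delta)$. By Coherence, $u_\delta\in\mu(\cP(u_\delta)\cup\cP(Z[\delta]))$. So, every atom of $u_\delta$ lies in a member of $\nu_S(\cP(u_\delta)\cup\cP(Z[\delta]))$. Such a member belongs to $\cI_\delta$ and is included in $u_\delta$. Thus, $u_\delta$ is a union of members of $\cI_\delta$, whence $u_\delta=w(\delta,E_\delta)$ for some finite $E_\delta$.

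Therefore, $u_\delta$ is determined by the restriction of $\eta_\delta$ to $E_\delta$, whose values are bounded by some $\beta_\delta<\delta$. By Fodor's lemma, $\beta_\delta$ takes the same value for uncountably many $\delta\in S$. Only countably many restrictions have that bound. So, $u_\delta=u_{\delta'}$ for some distinct $\delta,\delta'\in S$. By Expansion, $u_\delta\in\mu(K_\delta\cup K_{\delta'})$. But this complex contains two keys, so no member of $\nu_S(K_\delta\cup K_{\delta'})$ meets $Q$. This is a contradiction.
\end{proof}

In particular, if ZFC is consistent, it does not prove that any of $\cR_2$, $\cR_{all}$, $\cR^d_2$, $\cR^d_{all}$ has a characterization in these structures.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{concl}

For pivots and for labelled states, the failure of normal characterizations is repaired by alternating quantifiers. For orders on the valuations of $\FOUR$ and $J_3$, with infinitely many atoms and arbitrary premise sets, no such repair is possible. This gives a precise reason for working with copies of valuations in paraconsistent frameworks. Indeed, every $\nu_N$ is coherent, so every $\nm_N$ is preferential in the sense of \cite{BNpref}. What no condition can express is that the copies are dispensable.

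Three questions remain. We do not know whether CH can be removed from Proposition~\ref{arbitrary}. We have not studied the smaller family obtained when the order is required to prefer the less inconsistent valuations, as in \cite{Pri}. Finally, our proofs use infinite premise sets, so they say nothing about injective models for relations between single formulas, as studied in \cite{Fre,PU}.

\end{document}
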